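# A Short Proof of the Sample Complexity of Differentially Private Identity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acharya, Sun and Zhang determined how many samples are needed to test, under $(\varepsilon,\delta)$-differential privacy, whether a distribution on $k$ symbols equals a given one. Their answer has four terms. We give a short, self-contained proof of their theorem that treats all sample regimes together.

All four lower bounds come from one application of Bayes' rule, which limits how quickly one can learn to predict the next sample. For the upper bound we use a statistic whose expectation is a sum of squares, so that the Cauchy–Schwarz and Markov inequalities separate the two hypotheses. The same test is optimal for private closeness testing.

## 1 Introduction

In identity testing we receive samples from an unknown distribution $p$ on $k$ symbols. We must decide whether $p$ equals a known distribution $q$ or is at total variation distance at least $\alpha$ from it. Without further constraints, this takes $\Theta(\sqrt k/\alpha^2)$ samples [Pan08, VV14].

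When the samples describe people, we may also require the decision to be differentially private [DMNS06]. Acharya, Sun and Zhang [ASZ18] found the cost of this requirement. With $\eta=\varepsilon+\delta$, the sample complexity becomes

$$
\Theta\left(\frac{\sqrt k}{\alpha^2}+\max\left\{\frac{\sqrt k}{\alpha\sqrt\eta},\ \frac{k^{1/3}}{\alpha^{4/3}\eta^{2/3}},\ \frac1{\alpha\eta}\right\}\right).
$$

Their proof handles three ranges of the sample size separately and imports several substantial results on non-private testing. This paper proves the theorem from textbook inequalities alone.

### 1.1 Results and Techniques

For a sample size $m$, both halves of the proof are governed by

$$
G=\frac{m^2\alpha^2}{k+\sqrt{km}+m\alpha}. \tag{1}
$$

Up to constants, $G$ is the largest gap in expectation that a statistic of sensitivity one can guarantee between the two hypotheses. The three privacy terms together say that $G=\Omega(1/\eta)$.

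1. **Lower Bounds via Prediction.** A test can tell a random sequence from uniform noise only if the past helps to predict the next symbol. For Paninski's hard instance, the best prediction is given by the posterior means of hidden signs. These means are martingales, and the first two absolute moments of their increments give all four terms.

2. **Comparing Two Coins.** Let $A,B$ be independent copies of a difference of two binomials. The expectation of $\operatorname{sign}(AB)\min\{|A|,|B|\}$ is a sum of squares, and we bound it from below with no case analysis.

3. **Identity Testing.** Summing this expression over the symbols gives a statistic with sensitivity two, mean zero when $p=q$, and mean at least $G/8$ when $p$ is far from $q$. The Efron–Stein inequality bounds its variance.

4. **Closeness Testing.** The statistic uses $q$ only through samples, so the optimal upper bound for closeness testing follows at once.

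| Step | Earlier arguments | This paper |
|---|---|---|
| General $q$ | Reduction to exact uniformity [Gol16] | Splitting heavy symbols, as in [DK16] |
| Expectation gap | Three regimes [DGPP18], Poissonization [DGKPP21], or a Fourier integral in three cases [CS22] | A sum of squares (Lemma 2) |
| Fluctuations | Two forms of McDiarmid's inequality in three regimes [ASZ18] | One variance bound (Lemma 4) |
| Lower bounds | [Pan08] and three couplings [ASZ18], with a transport inequality able to replace one coupling [Kim26] | One Bayes update (Lemma 5) |

*Table 1: The ingredients of the proofs.*

### 1.2 Related Work

Finite-sample private identity testers were given in [CDK17, ADR18], and the optimal bound is from [ASZ18]. Its upper bound relies on the analysis of the empirical total variation distance in [DGPP18]. Its hardest lower bound uses stochastic domination, a monotone coupling, and a second-order expansion of a binomial sum.

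Zhang [Zha21] settled private closeness testing by privatizing a statistic of Diakonikolas et al. [DGKPP21], which combines absolute differences of four histograms. Canonne and Sun [CS22] reproved the expectation gap of that statistic using characteristic functions. Kim [Kim26] showed that it achieves the four-term bound when *both* distributions have all probabilities $O(1/k)$. These works are the closest to our upper bound. Our statistic is a variant of theirs, chosen so that its expectation factors, and our variance bound places no restriction on $p$. The factorization is the integer case of a known identity for $\mathbb E|A+B|-\mathbb E|A-B|$; see [LST12].

For lower bounds we use Paninski's prior [Pan08], as [ASZ18] does. Kim [Kim26] obtains a privacy term from a transport inequality, and Hung [Hun26] derives such bounds from Marton's inequality [Mar86]. For Paninski's prior, this route gives the term with $k^{1/3}$ but leaves the term $\sqrt k/(\alpha\sqrt\eta)$ to a separate coupling.

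Our Theorem 1 is not a new principle. Its first part is the hybrid argument behind Yao's next-bit test [Yao82], and is also the sequential step in proofs of Marton's inequality. Its second part is the chain rule, which Bubeck, Chen and Li [BCL20] used to reprove Paninski's bound. The simplification comes from estimating the prediction error directly, so that one calculation serves for every term.

### 1.3 Organization of the paper

Section 2 fixes notation. Sections 3 and 4 give the tools for the lower and upper bounds, respectively. Section 5 proves the main theorem, and Section 6 treats closeness testing. Appendix A covers $\alpha>1/2$.

## 2 Preliminaries

We write $X_1^m$ for $X_1,\dots,X_m$, and $M_x(X)$ for the number of occurrences of the symbol $x$ in a sequence $X$. For distributions on a finite set,

$$
d_{TV}(p,q)=\frac12\sum_x|p_x-q_x|,\qquad \chi^2(p,q)=\sum_x\frac{(p_x-q_x)^2}{q_x}.
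$$

**Definition 1.** Two sequences are *neighbors* if they differ in at most one position. The *sensitivity* $\Delta(f)$ of a real function $f$ is the maximum of $|f(\mathbf x)-f(\mathbf y)|$ over neighbors $\mathbf x,\mathbf y$.

**Definition 2.** We identify a randomized test with its rejection probability $f$, a function of the samples. The test is *$(\varepsilon,\delta)$-differentially private* (DP) if $f(\mathbf x)\le e^\varepsilon f(\mathbf y)+\delta$ for all neighbors $\mathbf x,\mathbf y$, and the same holds for $1-f$.

Throughout, $\varepsilon,\delta\ge0$ and $\eta=\varepsilon+\delta>0$. Privacy enters only through the following lemma, a form of an observation in [CDK17, ASZ18].

**Lemma 1.**

1. Every $(\varepsilon,\delta)$-DP test has $\Delta(f)\le\eta$.
2. If $\frac1{20}\le f\le\frac{19}{20}$ and $\Delta(f)\le\eta/20$, then the test is $(\varepsilon,\delta)$-DP.

*Proof.* Let $\mathbf x,\mathbf y$ be neighbors. For the first part,
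$$f(\mathbf y)\ge e^{-\varepsilon}(f(\mathbf x)-\delta)\ge(1-\varepsilon)f(\mathbf x)-\delta\ge f(\mathbf x)-\eta.$$
For the second, $f(\mathbf x)\le f(\mathbf y)+\varepsilon/20+\delta\le e^\varepsilon f(\mathbf y)+\delta$, and likewise for $1-f$. ∎

We use two standard facts (see [BLM13]).

- **Efron–Stein inequality.** Let $Z$ be a function of independent random variables, and let $Z^{(i)}$ be its value when the $i$th variable is replaced by an independent copy. Then $\operatorname{Var}Z\le\frac12\sum_i\mathbb E(Z-Z^{(i)})^2$.
- **Relative entropy.** It obeys the chain rule, and $2d_{TV}(p,q)^2\le \mathrm{KL}(p\|q)\le\chi^2(p,q)$.

**Identity Testing (IT).** Given $q$ on $[k]$ and independent samples from $p$, a test must accept if $p=q$ and reject if $d_{TV}(p,q)\ge\alpha$, each with probability at least $0.9$. Let $S(\mathtt{IT},k,\alpha,\varepsilon,\delta)$ be the least sample size for which every $q$ has such an $(\varepsilon,\delta)$-DP test.

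**Closeness Testing (CT).** Here $q$ is also unknown. The test receives samples from both distributions and must be private with respect to all of them. We write $S(\mathtt{CT},k,\alpha,\varepsilon,\delta)$ for the sample complexity.

## 3 Privacy Bounds Via Prediction

**Theorem 1.** Let $u$ be the uniform distribution on a finite set, and let $X_1^m$ be any random sequence over that set. Let $\pi_t$ be the conditional distribution of $X_{t+1}$ given $X_1^t$. Suppose an $(\varepsilon,\delta)$-DP test rejects $X_1^m$ with probability at least $0.9$, and rejects $m$ independent samples from $u$ with probability at most $0.1$. Then

$$
\sum_{t=0}^{m-1}\mathbb E\,d_{TV}(\pi_t,u)\ge\frac{0.8}{\eta}
\qquad\text{and}\qquad
\sum_{t=0}^{m-1}\mathbb E\,\chi^2(\pi_t,u)\ge1 .
$$

*Proof.* Draw $U_1^m\sim u^{\otimes m}$ independently of $X_1^m$, and let $H_t=(X_1^t,U_{t+1}^m)$. Condition on $X_1^t$ and $U_{t+2}^m$. Then $H_{t+1}$ and $H_t$ agree outside position $t+1$, where their distributions are $\pi_t$ and $u$. As that position varies, $f$ stays in an interval of length $\eta$, by Lemma 1. Hence

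$$
\mathbb Ef(H_{t+1})-\mathbb Ef(H_t)\le\eta\,\mathbb E\,d_{TV}(\pi_t,u).
$$

The left sides sum to $\mathbb Ef(X_1^m)-\mathbb Ef(U_1^m)\ge0.8$, which proves the first claim.

The distribution $Q$ of $X_1^m$ also satisfies $d_{TV}(Q,u^{\otimes m})\ge0.8$. Therefore

$$
2(0.8)^2\le \mathrm{KL}(Q\|u^{\otimes m})=\sum_t\mathbb E\,\mathrm{KL}(\pi_t\|u)\le\sum_t\mathbb E\,\chi^2(\pi_t,u). \qquad ∎
$$

## 4 Comparing Two Coins

For integers $a,b$, let

$$
\varphi(a,b)=\operatorname{sign}(ab)\min\{|a|,|b|\}=\frac{|a+b|-|a-b|}2 .
$$

This function is symmetric, is $1$-Lipschitz in $a$, and vanishes when $b=0$. Thus

$$
|\varphi(a\pm1,b)-\varphi(a,b)|\le\mathbb I\{b\ne0\}. \tag{2}
$$

With the odd functions $\psi_j(a)=\mathbb I\{a\ge j\}-\mathbb I\{a\le-j\}$, we also have

$$
\varphi(a,b)=\sum_{j\ge1}\psi_j(a)\psi_j(b). \tag{3}
$$

In this section $p,q\in[0,1]$ are the biases of two coins, and the binomials in any difference are independent.

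**Lemma 2.** Let $A,B$ be independent copies of $\mathrm{Bin}(m,p)-\mathrm{Bin}(m,q)$. Put $\mu=m|p-q|$ and $\nu=m(p+q)$. Then

$$
\mathbb E\varphi(A,B)\ge\frac{\mu^2}{16(1+\sqrt\nu+\mu)},
$$

and $\mathbb E\varphi(A,B)=0$ if $p=q$.

*Proof.* By (3) and independence, $\mathbb E\varphi(A,B)=\sum_j(\mathbb E\psi_j(A))^2$. If $p=q$, then $A$ is symmetric and every term vanishes.

Let $\ell=1+\sqrt\nu+\mu$ and $L=\lceil3\ell\rceil\le4\ell$. The function $g=\psi_1+\dots+\psi_L$ clips an integer to $[-L,L]$. By Cauchy–Schwarz,

$$
\mathbb E\varphi(A,B)\ge\frac{(\mathbb Eg(A))^2}{L},
$$

so it suffices to show that $|\mathbb Eg(A)|\ge\mu/2$.

Let $h(r)=\mathbb E\,g(\mathrm{Bin}(m,r)-\mathrm{Bin}(m,q))$, so that $h(q)=0$ and $h(p)=\mathbb Eg(A)$. Differentiating in the bias of one toss at a time gives

$$
h'(r)=m\,\mathbb E[g(W+1)-g(W)]\ge m\Pr(|W|<L),
$$

where $W=\mathrm{Bin}(m-1,r)-\mathrm{Bin}(m,q)$. For $r$ between $p$ and $q$, we have $|\mathbb EW|\le\mu+1$ and $\operatorname{Var}W\le2\nu$. Hence
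$$\mathbb E|W|\le\mu+1+\sqrt{2\nu}\le L/2.$$
Markov's inequality gives $h'(r)\ge m/2$ on this interval, and so $|h(p)|\ge\mu/2$. ∎

## 5 Identity Testing

Name the four terms

$$
m_0=\frac{\sqrt k}{\alpha^2},\qquad m_1=\frac{\sqrt k}{\alpha\sqrt\eta},\qquad m_2=\frac{k^{1/3}}{\alpha^{4/3}\eta^{2/3}},\qquad m_3=\frac1{\alpha\eta}.
$$

**Theorem 2** ([ASZ18]). For all $k\ge2$, $0<\alpha\le1/2$ and $\eta=\varepsilon+\delta>0$,

$$
S(\mathtt{IT},k,\alpha,\varepsilon,\delta)=\Theta\big(m_0+\max\{m_1,m_2,m_3\}\big),
$$

with absolute constants. The upper bound holds for all $\alpha\le1$.

The range $\alpha\le1/2$ is implicit in the construction of [ASZ18]. Appendix A extends the lower bound to every $\alpha$ bounded away from $1$.

The link between the theorem and (1) is the identity

$$
\frac1G=\frac{k}{m^2\alpha^2}+\frac{\sqrt k}{m^{3/2}\alpha^2}+\frac1{m\alpha}
=\eta\left[\Big(\frac{m_1}m\Big)^2+\Big(\frac{m_2}m\Big)^{3/2}+\frac{m_3}m\right]. \tag{4}
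$$

The three summands dominate when $m\le k$, when $k\le m\le k/\alpha^2$, and when $m\ge k/\alpha^2$, respectively. These are the three regimes of [ASZ18].

### 5.1 Reduction to Flat Distributions

Call $q$ *flat* if $q_x\le2/k$ for every $x$. For the upper bound we may assume that $q$ is flat, by the splitting device of [DK16].

Split each symbol $x$ into $\lfloor kq_x\rfloor+1$ copies, and send each sample independently to a uniformly random copy of its symbol. Total variation distances are unchanged. The new domain has $k'\le2k$ symbols, and each has probability at most $1/k\le2/k'$ under the image of $q$.

The random choices can be made in advance, for every position and symbol. Once they are fixed, neighbors map to neighbors. Since an average of $(\varepsilon,\delta)$-DP tests is $(\varepsilon,\delta)$-DP, the reduction preserves privacy.

### 5.2 Identity Testing – Upper Bounds

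> **Algorithm 1.** *Input:* two independent sequences $X,X'$ of $m$ samples each from $p$.
>
> 1. Draw two independent sequences $Y,Y'$ of $m$ samples each from $q$.
> 2. For each $x$, set $A_x=M_x(X)-M_x(Y)$ and $B_x=M_x(X')-M_x(Y')$.
> 3. Compute $Z=\sum_x\varphi(A_x,B_x)$.
> 4. Reject with probability $16Z/G$, clipped to $[\frac1{20},\frac{19}{20}]$.

Write $\mu_x=m|p_x-q_x|$ and $\nu_x=m(p_x+q_x)$, so that $\sum_x\nu_x=2m$. Lemma 2 applies to every pair $(A_x,B_x)$.

**Lemma 3.** If $p=q$, then $\mathbb EZ=0$. If $d_{TV}(p,q)\ge\alpha$, then $\mathbb EZ\ge G/8$.

*Proof.* The first claim is immediate from Lemma 2. For the second, let $D=\sum_x\mu_x\ge2m\alpha$, and note that $\sum_x\sqrt{\nu_x}\le\sqrt{2km}$. By Lemma 2 and Cauchy–Schwarz,

$$
16\,\mathbb EZ\ge\sum_x\frac{\mu_x^2}{1+\sqrt{\nu_x}+\mu_x}\ge\frac{D^2}{k+\sqrt{2km}+D}.
$$

The last expression increases with $D$ and is at least $2G$ at $D=2m\alpha$. ∎

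**Lemma 4.** For all $p$ and $q$, we have $\Delta(Z)\le2$ and $\operatorname{Var}Z\le8m$. If $q$ is flat, then with $\sigma=\min\{\sqrt m,\ m/\sqrt k\}$,

$$
\operatorname{Var}Z\le64\sigma^2+768\,\mathbb EZ .
$$

*Proof.* By (2), changing a sample of $X$ or $Y$ from $\xi$ to $\xi'$ changes $Z$ by at most $\mathbb I\{B_\xi\ne0\}+\mathbb I\{B_{\xi'}\ne0\}$. The same holds for $X'$ and $Y'$ with $A$ in place of $B$. Thus $\Delta(Z)\le2$.

If $\xi'$ is an independent copy of $\xi$, the expected squared change is at most $4\Pr(B_\xi\ne0)$. Here $\xi$ is independent of $B$, and $\Pr(B_x\ne0)\le\min\{1,\nu_x\}$ by a union bound. Summing over all $4m$ samples, the Efron–Stein inequality gives

$$
\operatorname{Var}Z\le4\sum_x\nu_x\min\{1,\nu_x\}\le8m. \tag{5}
$$

Now let $q$ be flat. Symbols with $p_x\le3q_x$ have $\nu_x\le8m/k$, so they contribute at most $2m\min\{1,8m/k\}\le16\sigma^2$ to the sum in (5). Every other symbol has $\nu_x/2\le\mu_x\le\nu_x$, and Lemma 2 gives

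$$
\mathbb E\varphi(A_x,B_x)\ge\frac{\nu_x^2/4}{48\max\{1,\nu_x\}}=\frac{\nu_x\min\{1,\nu_x\}}{192}.
$$

Since all terms of $\mathbb EZ$ are nonnegative, these symbols contribute at most $192\,\mathbb EZ$. ∎

*Proof of the upper bound in Theorem 2.* Let $q$ be flat, and take $m=\lceil C\max_i m_i\rceil$ for a large absolute constant $C$.

**Privacy.** For fixed $Y,Y'$, the rejection probability has sensitivity at most $32/G$. By (4), this is at most $96\eta/C\le\eta/20$. Lemma 1 shows that the test is $(\varepsilon,\delta)$-DP, and it remains so after averaging over $Y,Y'$.

**Correctness.** Let $T=\max\{\mathbb EZ,G/8\}$, and suppose that $|Z-\mathbb EZ|\le T/40$. By Lemma 3, we then have $16Z/G\le1/20$ if $p=q$, and $16Z/G\ge1$ if $d_{TV}(p,q)\ge\alpha$. In both cases Step 4 errs with probability $1/20$. By Chebyshev's inequality,

$$
\Pr(\text{error})\le\frac1{20}+1600\,\frac{\operatorname{Var}Z}{T^2}. \tag{6}
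$$

Lemma 4 gives $\operatorname{Var}Z/T^2=O(\sigma^2/G^2+1/G)$, and $\sigma\ge1$ because $m\ge\sqrt k$. Multiply (4) by $\sigma$, using $\sigma\le m/\sqrt k$ in the first summand and $\sigma\le\sqrt m$ in the other two. This yields

$$
\frac1G\le\frac\sigma G\le\frac{2m_0}m+\frac1{\alpha\sqrt m}\le\frac3{\sqrt C}.
$$

For large $C$, the right side of (6) is therefore at most $0.1$. The test uses $2m$ samples from $p$. ∎

### 5.3 Identity Testing – Lower Bounds

Let $n=\lfloor k/2\rfloor\ge k/3$ and $\beta=2\alpha\le1$. We use $2n$ of the symbols, labeled $(j,s)\in[n]\times\{\pm1\}$, and take $q$ to be the uniform distribution $u$ on them. For $w\in[-1,1]^n$, define

$$
p_w(j,s)=\frac{1+\beta sw_j}{2n}.
$$

Then

$$
d_{TV}(p_w,u)=\frac\alpha n\sum_j|w_j|,\qquad\chi^2(p_w,u)=\frac{4\alpha^2}n\sum_jw_j^2. \tag{7}
$$

Following [Pan08], choose $z\in\{\pm1\}^n$ uniformly and draw $X_1^m$ independently from $p_z$. Each $p_z$ is at distance $\alpha$ from $u$, so any private identity test for $u$ satisfies the hypothesis of Theorem 1.

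Let $w(t)=\mathbb E[z\mid X_1^t]$. Since $p_w$ is affine in $w$, the conditional distribution of the next sample is $\pi_t=p_{w(t)}$.

**Lemma 5.** For all $j$ and $t$, we have $\mathbb E|w_j(t)|\le\beta t/n$ and $\mathbb E\,w_j(t)^2\le\beta^2t/n$.

*Proof.* The likelihood factors over $j$, so the signs remain independent given the samples. Hence $w_j$ moves only when a sample equals $(j,1)$ or $(j,-1)$.

Condition on $X_1^t$ and write $v=w_j(t)$. If $|v|=1$, then $z_j$ is known and $w_j$ does not move. Otherwise, the next sample is $(j,s)$ with probability $(1+\beta sv)/(2n)$. In that event, Bayes' rule gives the increment

$$
\frac{v+\beta s}{1+\beta sv}-v=\frac{\beta s(1-v^2)}{1+\beta sv}.
$$

Summing over $s=\pm1$, the increment has conditional mean absolute value and mean square

$$
\frac{\beta(1-v^2)}n\le\frac\beta n
\qquad\text{and}\qquad
\frac{\beta^2(1-v^2)^2}{n(1-\beta^2v^2)}\le\frac{\beta^2}n .
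$$

Since $w_j(0)=0$, the first claim follows from the triangle inequality. The second follows from the orthogonality of martingale increments. ∎

*Proof of the lower bound in Theorem 2.* For $t<m$, Lemma 5 gives $\mathbb E|w_j(t)|\le6\alpha m/k$ and $\mathbb E\,w_j(t)^2\le12\alpha^2m/k$. Together with Cauchy–Schwarz and $|w_j(t)|\le1$, these imply

$$
\mathbb E|w_j(t)|\le6\min\left\{\frac{\alpha m}k,\ \alpha\sqrt{\frac mk},\ 1\right\}.
$$

By (7), the first inequality of Theorem 1 now gives

$$
\frac{0.8}\eta\le6\min\left\{\frac{\alpha^2m^2}k,\ \frac{\alpha^2m^{3/2}}{\sqrt k},\ \alpha m\right\}\le18\,G,
$$

where the last step uses (4). So the bracket in (4) is at most $23$, and $m\ge\max\{m_1,m_2,m_3\}/23$.

Again by (7), the second inequality of Theorem 1 gives $1\le48\alpha^4m^2/k$. Hence $m\ge m_0/7$. ∎

## 6 Closeness Testing

The same argument recovers Zhang's sharpening of the closeness upper bound of [ASZ18].

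**Theorem 3** ([Zha21]).

$$
S(\mathtt{CT},k,\alpha,\varepsilon,\delta)=O\left(\frac{k^{2/3}}{\alpha^{4/3}}+m_0+\max\{m_1,m_2,m_3\}\right).
$$

*Proof.* Let $m$ be a large constant times this expression. Run Algorithm 1 without splitting any symbols, using the given samples from $q$ as $Y,Y'$. The bound $\Delta(Z)\le2$ covers all four sequences, so privacy follows as before.

By (6) and $\operatorname{Var}Z\le8m$, the error probability is at most $1/20+O(m/G^2)$. By (4),

$$
\frac{\sqrt m}G=\frac k{m^{3/2}\alpha^2}+\frac{m_0}m+\frac1{\alpha\sqrt m},
$$

which our choice of $m$ makes as small as needed. ∎

This bound is tight for $\alpha$ below an absolute constant. A private closeness test yields a private identity test by simulating the samples from $q$, so Theorem 2 supplies $m_0,\dots,m_3$. Even without privacy, closeness testing requires $\Omega(k^{2/3}/\alpha^{4/3})$ samples [CDVV14].

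## Appendix A: The Lower Bound for $\alpha>1/2$

Some restriction on $\alpha$ is necessary. At $\alpha=1$ the supports of $p$ and $q$ are disjoint, so the problem is binary and its complexity does not grow with $k$. We show that Theorem 2 holds for $1/2<\alpha\le1-1/r$, for any fixed integer $r$, with constants depending on $r$.

Since $m_2=\alpha^{-1/3}m_1^{2/3}m_3^{1/3}$, it suffices to prove
$$m=\Omega\big(\sqrt k+\sqrt{k/\eta}+1/\eta\big).$$

If $k<r$, take $p$ and $q$ to be distinct point masses. Lemma 1 gives $m\ge\max\{1,0.8/\eta\}$, which suffices because $k$ is bounded.

If $k\ge r$, form $n=\lfloor k/r\rfloor$ blocks of $r$ symbols, and let $q=u$ be uniform on their union. Choose one symbol from each block uniformly and independently, and let $p$ be uniform on the chosen symbols. Then $d_{TV}(p,u)=1-1/r\ge\alpha$.

The prediction $\pi_t$ agrees with $u$ on every unvisited block. In each of the at most $t$ visited blocks, it puts mass $1/n$ on a single symbol. Thus

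$$
d_{TV}(\pi_t,u)\le\min\{1,t/n\},\qquad\chi^2(\pi_t,u)\le rt/n .
$$

Theorem 1 gives $\min\{m,m^2/n\}\ge0.8/\eta$ and $rm^2/n\ge1$, as required. ∎
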